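# STRONG COVERS AND THE SIZE OF LINEAR FORMULATIONS FOR AN INEQUALITY IN 0–1 VARIABLES

Claude

*Autonomous unpublished manuscript*

Wolsey described the integer hull of a linear inequality in 0–1 variables having one or two strong covers, and suggested that inequalities with few strong covers are easier in general. We determine the worst-case number of linear inequalities needed to describe the hull, auxiliary variables being allowed, when there are at most $n$ variables and $s$ strong covers. For large $n$ and $n^{C}\le s\le 2^{n^{1/10}}$, where $C$ is an absolute constant, this number is $\Theta(s\log n/\log s)$. The same is true with minimal covers in place of strong covers.

Without auxiliary variables, three strong covers already permit $\Omega(2^n/\sqrt n)$ facets.

## 0. Introduction

Each strong cover of a linear inequality gives a constraint with 0–1 coefficients, and together these constraints define its 0–1 solutions (Glover [5]). Wolsey [14, Corollary 5.2] proved that, with the bounds on the variables, they define the integer hull if there are at most two of them. He closed his paper by suggesting that a small number of strong covers should make a problem easier. Here we ask how small a description of the hull this number can guarantee.

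The main theorem is stated in Section 1, and Section 2 shows why auxiliary variables must be allowed. In Sections 3 and 4 we construct inequalities that have few minimal covers but whose hulls need nearly one constraint per cover in every formulation. In Sections 5 and 6 we prove an upper bound that matches this construction up to a constant factor in the range stated above. The results are compared with earlier bounds in Section 7.

## 1. Definitions and notation

We consider the inequality

$$\sum_{j=1}^n a_jx_j\le a_0,\qquad x\in\{0,1\}^n, \tag{1}$$

where, after renumbering, $a_0\ge a_1\ge\dots\ge a_n\ge0$. Its integer hull is denoted by $P$. Subsets of $[n]=\{1,\dots,n\}$ are identified with their incidence vectors, and $a(S)=\sum_{j\in S}a_j$ is the *weight* of $S$. Intervals such as $(i,j]$ consist of integers. Logarithms are to base 2.

**Definition 1.1** [14]. A set $S$ is a *cover* if its *excess* $e(S)=a(S)-a_0$ is positive, and is *feasible* otherwise. A cover is *minimal* if $e(S)\le a_{\max S}$. Let $f=\min S$, and let $\kappa$ be the first index after $f$ that is not in $S$. A minimal cover is *strong* if $e(S)\le a_f-a_\kappa$, or if $\kappa$ does not exist.

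**Definition 1.2.** A *formulation* of a polytope $F$ is a system of linear equations and inequalities whose solution set is mapped onto $F$ by an affine map. The *extension complexity* $\operatorname{xc}(F)$ is the least number of inequalities in a formulation. Let $\Phi(n,s)$ be the maximum of $\operatorname{xc}(P)$ over all inequalities (1) with at most $n$ variables and at most $s$ strong covers. Define $\Phi_{\min}(n,s)$ in the same way with minimal covers.

Strong covers are minimal, so $\Phi_{\min}\le\Phi$.

**Theorem 1.3.** *There are absolute constants $c,C>0$ such that:*

(a) *if $n$ is sufficiently large and $n\le s\le2^{n^{1/10}}$, then $\Phi_{\min}(n,s)\ge c\,s\log n/\log s$;*

(b) *if $n\ge2$ and $s\ge n^C$, then $\Phi(n,s)\le C\,s\log n/\log s$.*

*Hence both functions are $\Theta(s\log n/\log s)$ for large $n$ and $n^C\le s\le2^{n^{1/10}}$.*

Thus for $s=n^b$, with $b\ge1$ fixed, a number of constraints proportional to $s$ can be necessary. When $s$ grows faster than every polynomial in $n$, the hull always has a formulation with $o(s)$ constraints.

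We use four standard facts. Passing to a face does not increase $\operatorname{xc}$. The hull of $m$ points has $\operatorname{xc}\le m$. For a Minkowski sum, $\operatorname{xc}(F+F')\le\operatorname{xc}(F)+\operatorname{xc}(F')$. Finally, by Balas [3], non-empty polytopes $F_i$ satisfy

$$\operatorname{xc}\Big(\operatorname{conv}\bigcup_iF_i\Big)\le\sum_i\big(\operatorname{xc}(F_i)+1\big). \tag{2}$$

## 2. Three strong covers

With two strong covers the hull has at most $2n+2$ facets [14]. No polynomial bound holds for three.

**Theorem 2.1.** *Let $n\ge5$, $m=n-3$ and $p=\lfloor m/2\rfloor+1$. The inequality*

$$3(x_1+\dots+x_m)+2(x_{m+1}+x_{m+2}+x_{m+3})\le3p$$

*has exactly three strong covers, and its hull has at least $\binom m{\lfloor m/2\rfloor}$ facets.*

**Proof.** Call the first $m$ items heavy and the others light. The numbers of heavy and light items in a minimal cover are $(p+1,0)$, $(p,1)$ or $(p-1,2)$, with excess 3, 2 or 1. In each case $\kappa$ exists and $a_f-a_\kappa\le1$, with equality exactly when $\kappa$ is light. The strong covers therefore consist of the last $p-1$ heavy items and any two light items.

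For $A\subseteq[m]$ with $|A|=p-1$ consider

$$2\sum_{j\in A}x_j+\sum_{j\notin A}x_j\le2p-1. \tag{3}$$

A feasible set with $0,1,2,3$ light items has at most $p,p-1,p-2,p-2$ heavy items respectively, so (3) is valid. It is tight at $A\cup\{j\}$ for $j\notin A$, and at $A\setminus\{i\}$ together with all light items for $i\in A$. An equation satisfied by these feasible points has a common coefficient $\gamma$ outside $A$ and coefficient $2\gamma$ on $A$. Hence (3) is a facet for each $A$. ∎

N.B. Hulls of inequalities with two distinct coefficients were described by Weismantel [13]. What matters in this example is the number of strong covers.

## 3. Inequalities with few minimal covers

Encoding a computation in the digits of the coefficients is a familiar device, used for formulations in [1] and [11]. We need a version that creates only a bounded number of minimal covers for each partial computation.

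**Definition 3.1.** A *program* of width $Q$ is a sequence of stages $g=1,\dots,G$, each either *free* or *bound*, with stage 1 free. A *run* assigns to each stage a symbol $\sigma_g=(\alpha_g,\beta_g)\in[Q]\times\{0,1\}$ subject to these rules:

(i) $\alpha_1=1$, and for $g>1$, $\alpha_g$ is a prescribed function $\varphi_g$ of the symbol of one prescribed earlier stage;

(ii) if $g$ is bound, $\beta_g$ is a prescribed function $\psi_g$ of the symbol of one prescribed earlier stage, possibly a different one.

At a free stage $\beta_g$ is arbitrary. Let $\rho_g$ be the number of runs of the first $g-1$ stages, that is, 2 raised to the number of free stages before $g$.

A bound stage can hold the two input bits of a Boolean gate, so that later stages can read the gate's output. It can also append a previously computed bit to a previously stored string, provided that the string fits in $[Q]$.

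**Lemma 3.2.** *For every program there is an inequality* (1) *with $2QG$ items $(g,\sigma)$ and positive integer coefficients of $O(QG)$ digits such that:*

(i) *the sets of weight exactly $a_0$ are the complements of the runs $\{(g,\sigma_g):g\in[G]\}$;*

(ii) *there are at most $2\sum_g\rho_g$ minimal covers.*

**Proof.** Let

$$U_{11},\dots,U_{1Q},V_1,\;U_{21},\dots,U_{2Q},V_2,\;\dots,\;U_{G1},\dots,U_{GQ},V_G$$

be consecutive powers of 10 in decreasing order, ending with 1. To obtain the weight of $(g,\sigma)$, where $\sigma=(\alpha,\beta)$, start from the *leading power* $U_{g\alpha}$ and

- add $\beta V_g$ if $g$ is bound;
- subtract $U_{g',\varphi_{g'}(\sigma)}$ for each $g'$ whose function $\varphi_{g'}$ reads stage $g$;
- subtract $\psi_{g'}(\sigma)V_{g'}$ for each $g'$ whose function $\psi_{g'}$ reads stage $g$.

The subtracted powers are distinct and smaller than $V_g$, so their sum is less than $V_g/9$. Each item weighs at most $1.1$ times its leading power. Consequently, for a power of ten $X$, the items with leading power below $X$ have total weight less than $X/4$.

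Let $a_0$ be the total weight minus $U_{11}$. A set is a cover exactly when its complement $Z$ has $a(Z)<U_{11}$. Call such a set $Z$ *short*. Minimal covers are the complements of maximal short sets.

The weights along a complete run telescope to $U_{11}$. The heaviest item belongs to stage 1 and is avoided by some run, so its weight is at most $a_0$. For a run of the first $g-1$ stages, the same telescoping shows that the weight falls below $U_{11}$ by

$$\Delta=U+\beta^*V+\eta,\qquad U=U_{g\alpha^*},\quad V=V_g,\quad0\le\eta<V/9 .$$

Here $\alpha^*,\beta^*$ are the values prescribed for stage $g$, and we put $\beta^*=0$ if $g$ is free.

Now let $a(Z)\le U_{11}$, and suppose that $Z$ is not a run. Let $g$ be the first stage in which $Z$ does not consist of a single item continuing a run. Each of the following would contribute more than $\Delta$, and so does not occur in $Z$ at stage $g$:

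- an item with $\alpha<\alpha^*$, whose weight exceeds $10U-V/9$;
- an item with $\alpha=\alpha^*$ and any second item, whose combined weight exceeds $U+10V-2V/9$;
- the item with symbol $(\alpha^*,1)$ when $g$ is bound and $\beta^*=0$, whose weight exceeds $U+V-V/9$.

Two possibilities remain. In the first, all items of $Z$ at stage $g$ have $\alpha>\alpha^*$. Then $Z$ lies in the union of the partial run and all items with leading power below $U$. This union is short because $U/4<\Delta$.

In the second, $g$ is bound, $\beta^*=1$, and the only item of $Z$ at stage $g$ has symbol $(\alpha^*,0)$. Then $Z$ lies in the union of the partial run, this item and all items of later stages. This union is short because $U+V/4<\Delta$.

In both cases $Z$ is short, which proves (i). Moreover every short set lies in one of at most $2\sum_g\rho_g$ specified short sets, which proves (ii). ∎

## 4. The lower bound

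Let $L,k,r$ be positive integers, put $q=2^r$, and identify $[q]$ with $\{0,1\}^r$. Assume that

$$kr\ge8(L+1),\qquad\sqrt q\ge64L. \tag{4}$$

The first lemma is the usual random construction of an expander, carried out with limited independence so that the circuit is small.

**Lemma 4.1.** *There is a map $E:\{0,1\}^L\to[q]^k$, computed by a Boolean circuit with $O(L(kr)^2)$ gates of fan-in two, with the following property. For any $m\le4L$ distinct strings $u$, the union of the sets $A(u)=\{(i,E_i(u)):i\in[k]\}$ has at least $3km/4$ elements.*

**Proof.** Pad $u$ with zeros and regard it as an element of the field of order $2^{kr}$. Let $E$ be a uniformly random polynomial of degree less than $4L$ over this field. Horner's rule gives the circuit.

At $m\le4L$ distinct arguments the $km$ symbols $E_i(u)$ are independent and uniform. Reveal the elements $(i,E_i(u))$ one at a time. Each repeats an earlier one with conditional probability at most $m/q$. By (4), the probability of more than $km/4$ repetitions is at most

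$$2^{km}(m/q)^{km/4}=(16m/q)^{km/4}\le q^{-km/8}\le2^{-(L+1)m}.$$

There are at most $2^{Lm}$ choices of the arguments. The total probability of failure is thus at most $\sum_{m=1}^{4L}2^{-m}<1$. ∎

Fix such a map. It is injective, by the case $m=2$. Put

$$\Omega=\{0,1,\dots,k\}\times[q],\qquad A(u,v)=A(u)\cup\{(0,v)\}\quad(v\in[q]).$$

There are $M=2^Lq$ sets $A(u,v)$.

We apply the rectangle covering argument of Yannakakis [15] to the functions $(|A\cap Y|-1)^2$ of [4], with a product measure as in [2]. The point of the next lemma is that it loses only a constant factor against $M$.

**Lemma 4.2.** *Let a polytope $F$ contain a point $x^A$ for each of the $M$ sets $A=A(u,v)$. Suppose that for every $Y\subseteq\Omega$ there is an affine function $f_Y$, non-negative on $F$, with $f_Y(x^A)=(|A\cap Y|-1)^2$ for all $A$. Then $\operatorname{xc}(F)\ge M/30-1$.*

**Proof.** Take a smallest formulation and fix a preimage of each $x^A$. By Farkas' lemma, each $f_Y$ is a non-negative combination of the constant 1 and the slacks of the inequalities. The pairs $(A,Y)$ with $|A\cap Y|\ne1$ therefore form a union of $\operatorname{xc}(F)+1$ rectangles $\mathcal A\times\mathcal Y$.

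Put $\lambda_\omega=1$ for $\omega\in\{0\}\times[q]$, and $\lambda_\omega=1/k$ otherwise. Write $\lambda(T)=\prod_{\omega\in T}\lambda_\omega$. Let $\mu$ be the distribution of a set $Y$ that contains each $\omega$ independently with probability $\lambda_\omega/(1+\lambda_\omega)$. Then $\mu(Y\cup T)=\mu(Y)\lambda(T)$ for disjoint $Y$ and $T$.

Give each disjoint pair $(A,Y)$ the mass $\mu(Y)$. The total mass is

$$\tfrac12M(1+1/k)^{-k}>M/6 .$$

It suffices to show that each of the rectangles has mass at most 5.

Fix a rectangle $\mathcal A\times\mathcal Y$. For $Y\in\mathcal Y$ let $D(Y)=\{A\in\mathcal A:A\cap Y=\emptyset\}$. Call $T\subseteq\Omega$ *exposed for $Y$* if for every $\omega\in T$ some $A\in D(Y)$ has $A\cap T=\{\omega\}$. Such a set is disjoint from $Y$. Let $W(Y)$ be the sum of $\lambda(T)$ over all these sets, including the empty set. We claim that

$$\sum_{Y\in\mathcal Y}\mu(Y)W(Y)\le1. \tag{5}$$

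Indeed, if $T$ is exposed for $Y\in\mathcal Y$, then

$$T=\{\omega: A\cap(Y\cup T)=\{\omega\}\text{ for some }A\in\mathcal A\}.$$

Every element of $T$ belongs to the right-hand side by definition. No element of $Y$ does, since $|A\cap Y|\ne1$ throughout the rectangle. So $Y\cup T$ determines $T$ and $Y$. The left-hand side of (5) is therefore a sum of probabilities of distinct sets, which proves the claim.

Next we show that

$$|D(Y)|\le5W(Y). \tag{6}$$

Suppose that the members $A(u,v)$ of $D(Y)$ involve $m_1$ values of $u$ and $m_2$ values of $v$. Then $|D(Y)|\le\max(m_1^2,m_2^2)$. Every subset of the corresponding $m_2$ elements $(0,v)$ is exposed, so $W(Y)\ge2^{m_2}\ge m_2^2/5$.

Choose $m=\min(m_1,4L)$ of the values of $u$. For each chosen $u$, let $I_u$ consist of the elements of $A(u)$ that lie in no other chosen $A(u')$. As in [12], Lemma 4.1 gives

$$\sum_u|I_u|\ge2\cdot\tfrac34km-km=\tfrac12km .$$

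Any set formed by taking at most one element from each $I_u$ is exposed. Since $1+z\ge2^z$ for $0\le z\le1$,

$$W(Y)\ge\prod_u\big(1+|I_u|/k\big)\ge2^{m/2}.$$

If $m_1\le4L$, use $m_1^2\le5\cdot2^{m_1/2}$. Otherwise use $m_1^2\le2^{2L}=2^{m/2}$. In both cases $m_1^2\le5W(Y)$, and (6) follows.

By (5) and (6), the mass $\sum_{Y\in\mathcal Y}\mu(Y)|D(Y)|$ of the rectangle is at most 5. ∎

**Proof of Theorem 1.3(a).** Let $q=2^r$ be the largest power of two with $4q^3\le n$, and put $k=\lceil8(\log s)/r\rceil$. Let $L$ be the largest integer with $10k\,2^Lq\le s$. Then

$$q=\Theta(n^{1/3}),\qquad k=O(\log s/\log n),\qquad kr=O(n^{1/10}),\qquad L+1\le\log s\le n^{1/10}.$$

For large $n$ we have $L\ge1$ and $k\ge2$, and (4) holds. Also $M>s/(20k)$.

Form the following program of width $q^2$.

1. Use $L$ free stages for the bits of $u$.
2. Evaluate the circuit for $E(u)$, with one bound stage per gate.
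3. For each pair $i<i'$ in $[k]$, assemble the string $(E_i(u),E_{i'}(u))$ bit by bit in $2r$ bound stages.
4. For $\ell=1,\dots,r$ in turn, use one free stage holding $(v_1,\dots,v_\ell)$, with $v_\ell$ as its free bit. Follow it by $k$ bound stages holding $(E_i(u),v_1,\dots,v_\ell)$, $i\in[k]$. Each appends $v_\ell$ to a string already available.

No stored string has more than $2r$ bits, so the width suffices. Parts 1–3 have $O(L(kr)^2)=O(n^{3/10})$ stages, which is at most $q$ for large $n$. Part 4 has $r(k+1)\le q$ stages. Lemma 3.2 thus gives an inequality with at most $4q^3\le n$ variables.

In parts 1–3 we have $\rho_g\le2^L$, because these stages come before the choice of $v$. The number of minimal covers is therefore at most

$$2\Big(q\,2^L+(k+1)\sum_{\ell=1}^r2^{L+\ell}\Big)\le(4k+6)M\le10kM\le s .$$

Let $F$ be the face of $P$ on which (1) is tight. Its vertices correspond to the runs, and hence to the sets $A(u,v)$. At these vertices any function $\theta$ of a single symbol $\sigma_g$ agrees with the affine function $\sum_\sigma\theta(\sigma)(1-x_{g,\sigma})$.

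Given $Y$, let $z_i\in\{0,1\}$ indicate whether the element of $A(u,v)$ with first coordinate $i$ lies in $Y$. Then

$$(|A(u,v)\cap Y|-1)^2=1-\sum_{i=0}^kz_i+2\sum_{0\le i<i'\le k}z_iz_{i'} .$$

Every term is a function of one symbol from part 3 or part 4. The whole expression is therefore given by an affine function, which is non-negative at all vertices of $F$ and hence on $F$. By Lemma 4.2,

$$\operatorname{xc}(P)\ge\operatorname{xc}(F)\ge\frac{s}{600k}-1\ge c\,\frac{s\log n}{\log s}. \qquad ∎$$

## 5. Splitting the cube

For the upper bound we partition the cube into simple sets by a process whose branching is controlled by the strong covers. The notation of Sections 3 and 4 is no longer in force.

Put $d_u=a_u-a_{u+1}$ for $u\in[n]$, with $a_{n+1}=0$, and put $y_u(x)=x_1+\dots+x_u$. Then $a(x)=\sum_ud_uy_u(x)$. Write $x\preceq x'$ if $y_u(x)\le y_u(x')$ for all $u$. This implies $a(x)\le a(x')$.

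A *step up at $u$* raises $y_u$ by one and changes no other $y$-coordinate. It moves a 1 from position $u+1$ to the empty position $u$, or inserts item $n$ if $u=n$, and it adds $d_u$ to the weight. A *step down* is the reverse.

If $x\prec x'$, some step down from $x'$ gives a point $\succeq x$. To find it, choose among the $u$ with $y_u(x')>y_u(x)$ one that maximizes $2y_u(x')-u$.

**Definition 5.1.** Let $0\le h<i\le j\le n$, $h<t\le j$ and $0\le k\le n$. Let $\xi\subseteq(i,j]$, with $(i,t]\subseteq\xi$ if $t>i$. The *region* with *shape* $(h,t,i,j,k)$ and *offset* $\xi$ is

$$R=\{x\in\{0,1\}^n:\ y_h=0,\ \ y_t\ge1,\ \ y_i=k,\ \ x\cap(i,j]=\xi\}.$$

Its *left indices* are those in $(h,i)$, and its *right indices* are those in $(j,n]$. Let $\delta$ be the maximum of $d_u$ over the left indices, or 0 if there are none. The region is *admissible* if

(i) $d_t\ge d_u$ for all left and right indices $u$;

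(ii) $a_\ell\ge\delta$ for all $\ell\in[i]\cup\xi$.

It is *mixed* if it contains both a cover and a feasible set.

On $R$ the coordinate $y_u$ can vary only at left and right indices. As $R$ is defined by bounds on individual $y$-coordinates, it contains every point lying between two of its members under $\preceq$. If non-empty, it has a least and a greatest member.

We also have $R=\xi+X$, where $X$ depends only on the shape. The hull of $X$ is given by $O(n)$ inequalities, since bounds on variables and on nested sums form a totally unimodular system.

**Lemma 5.2.** *Let $R$ be admissible and mixed. If $S$ is $\preceq$-minimal among the covers in $R$, then $S$ is a strong cover.*

**Proof.** The least member of $R$ is feasible. So some step down from $S$, at an index $u\in S$, stays in $R$ and gives a feasible set. Hence $e(S)\le d_u\le d_t$.

Let $\ell=\max S$. If $\ell>j$, then $S\setminus\{\ell\}$ is a smaller member of $R$ and is feasible. If $\ell\le j$, then $u$ is a left index, and $e(S)\le\delta\le a_\ell$. Thus $S$ is a minimal cover.

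We have $f=\min S\le t$. Suppose that $\kappa$ exists. If $\kappa>t$, then $a_f-a_\kappa\ge d_t\ge e(S)$. If $\kappa\le t$, then also $\kappa\le i$, because $(i,t]\subseteq S$. Replacing $f$ by $\kappa$ then gives a smaller member of $R$, which is feasible. ∎

*The initial regions.* Put $t_0=0$, and let $t_\ell$ maximize $d_u$ over $u>t_{\ell-1}$, continuing until $t_\ell=n$. Take the regions with empty offset and shapes

$$(t_{\ell-1},t_\ell,t_\ell,t_\ell,k),\qquad1\le k\le t_\ell-t_{\ell-1}.$$

These $n$ regions are admissible and partition the non-zero points of the cube.

*The splitting rule.* To a mixed admissible region $R$ we attach an increasing list of subsets $H_p$.

*Case A: $t<i$.* For $p=i,i-1,\dots,i-k$, let $H_p$ consist of the members of $R$ with a 0 in $[p,i]$.

*Case B: $t\ge i$, $j<n$ and $a_{j+1}\ge\delta$.* For $p=j+1,\dots,n$, let $H_p$ consist of the members with a 1 in $(j,p]$. Put $H_{n+1}=R$.

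*Case C: otherwise.* A left index exists, since without one either Case B would apply or $R$ would be a single point. Let $t'$ be the first left index with $d_{t'}=\delta$. For $p=t',\dots,i$, let $H_p$ consist of the members with $y_p\ge1$.

Let $H$ be the first set in the list. If $H$ is empty or contains a feasible set, make an *ordinary split* of $R$ into $H$ and $R\setminus H$.

Otherwise $H$ is non-empty, which forces $i-k>h$ in Case A and $k\ge1$ in Case C. In every case the list then ends with $R$. Take the last $H_p$ that consists only of covers, discard it, and keep $R\setminus H_p$. We call this a *cut*.

**Lemma 5.3.** *The parts kept by a split or cut are admissible regions. Every discarded set contains a strong cover.*

**Proof.** The parts are obtained by the following changes of data, where in an ordinary split $p$ is the first index of the list.

| Case | $H$ | $R\setminus H_p$ |
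|---|---|---|
| A | $i\to i-1$ | $i\to p-1$, $\ k\to k-(i-p+1)$, $\ \xi\to\xi\cup[p,i]$ |
| B | $j\to j+1$, $\ \xi\to\xi\cup\{j+1\}$ | $j\to p$ |
| C | $t\to t'$ | $h\to p$ |

These changes preserve the requirements on the data in Definition 5.1, and the sets of left and right indices never grow. The set $[i]\cup\xi$ gains an element only in Case B, where $a_{j+1}\ge\delta$. The index $t$ changes only in Case C, where $d_{t'}=\delta$ and every right index has $d_u\le a_{j+1}<\delta$. So the parts are admissible.

Suppose that $H_p$ is discarded. It has the form $\{x\in R:y_u(x)\ge b\}$ for some $b$, where $u=p-1$ in Case A and $u=p$ otherwise. The next set in the list contains a feasible point $x\notin H_p$. In each case $x_u=0$, and either $x_{u+1}=1$ or $u=n$. The step up at $u$ takes $x$ to a point $x'\in H_p$, which is a cover.

Choose $S\preceq x'$ that is $\preceq$-minimal among the covers in $R$. If $S\notin H_p$, then $y_u(S)<y_u(x')$ and so $S\preceq x$, which is impossible as $x$ is feasible. Hence $S\in H_p$, and $S$ is strong by Lemma 5.2. ∎

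**Example 5.4.** For $3x_1+3x_2+2x_3+2x_4+2x_5\le6$ we have $d=(0,1,0,0,2)$. The initial regions are the layers $y_5=k$, and only the layer $k=3$ is mixed. Case C applies with $t'=2$. The cut discards $H_2$, which contains the strong cover $\{2,4,5\}$, and keeps the feasible set $\{3,4,5\}$.

## 6. The upper bound

The factor $\log n/\log s$ is gained by treating identical small pieces of a large structure only once, an idea due to Lupanov [8] in circuit synthesis.

**Theorem 6.1.** *There is an absolute constant $K$ such that, if* (1) *has $n\ge2$ variables and at most $s$ strong covers, then for every integer $B\ge1$*

$$\operatorname{xc}(P)\le\frac{2s}B+n^{KB}.$$

**Proof.** Start from the initial regions and apply the rule of Section 5 to every mixed region that appears. The total number of left and right indices falls at each application, except on passing to $H$ in Case C, after which Case A applies. So the mixed regions form a forest with at most $n$ roots and depth at most $2n$.

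If $H$ is non-empty, it contains the greatest member of $R$, which is a cover. If $R\setminus H_p$ is non-empty, it contains the least member, which is feasible. Hence every kept part is either mixed or contains only feasible sets. Call the non-empty parts of the second kind *terminal*. The feasible sets of (1) are the point 0, the members of the wholly feasible initial regions, and the members of the terminal regions.

An ordinary split always has a mixed part. This is $H$ if $H\ne\emptyset$, and $R\setminus H$ otherwise. Thus a cut is made at every leaf of the forest. The discarded sets are pairwise disjoint, so by Lemma 5.3 there are at most $s$ cuts. There are then at most $s$ leaves, and at most $s$ nodes with two children. Call a node *special* if it is cut or has two children. There are at most $2s$ special nodes.

At a non-special node, the shape alone determines the case of the rule and whether $H$ is empty. It therefore determines which part is the mixed child, the shapes of both parts, and the changes of offset.

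Contract each special node, together with the maximal chain of non-special nodes immediately above it, to a single vertex. This gives a binary forest with at most $2s$ vertices. Label each vertex with

- the shape of its top node and the length of its chain;
- the kind of operation at its special node, and the index $p$ used there;
- which of the resulting parts are mixed.

There are $n^{O(1)}$ labels. By the preceding paragraph, the label determines the shapes of all regions produced at the vertex, and their offsets relative to that of the top node.

Now repeatedly detach a lowest subtree having at least $B$ vertices. Each detached subtree has fewer than $2B$ vertices, and at the end at most $n$ trees remain, each with fewer than $B$ vertices. This partitions the forest into at most $2s/B+n$ connected *clusters*. The *type* of a cluster is its structure as a labelled tree, recording also the part from which each child arises. There are $n^{O(B)}$ types.

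The union of the terminal regions produced in a cluster of type $\tau$ is $\xi+G_\tau$. Here $\xi$ is the offset of the top node of the cluster, and $G_\tau$ depends only on $\tau$. We ignore types with $G_\tau$ empty. As $G_\tau$ is a union of $O(Bn)$ translated regions, (2) gives $\operatorname{xc}(\operatorname{conv}G_\tau)=O(Bn^2)$.

Let $\Xi_\tau$ be the set of top offsets of the clusters of type $\tau$. Together these clusters contribute the set $\Xi_\tau+G_\tau$. Its hull is $\operatorname{conv}\Xi_\tau+\operatorname{conv}G_\tau$, which has extension complexity at most $|\Xi_\tau|+O(Bn^2)$. Apply (2) to these hulls, the hulls of the wholly feasible initial regions, and the point 0. We obtain

$$\operatorname{xc}(P)\le\sum_\tau|\Xi_\tau|+n^{O(B)}\le\frac{2s}B+n^{O(B)}.\qquad ∎$$

**Proof of Theorem 1.3(b).** For $s\ge n^{2K}$ take $B=\lfloor\log s/(2K\log n)\rfloor$. The bound of Theorem 6.1 increases with the number of variables, so

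$$\Phi(n,s)\le8K\,\frac{s\log n}{\log s}+\sqrt s=O\Big(\frac{s\log n}{\log s}\Big).\qquad ∎$$

The two constructions also settle the exponent of $s$ in the running time, subject to a standard hypothesis.

**Corollary 6.2.** *Let* (1) *have integer data and $s\ge1$ strong covers. An integer linear objective can be maximized over its solutions in time $s$ times a polynomial in the input length. Unless the strong exponential time hypothesis fails, $s$ cannot be replaced by $s^{1-\varepsilon}$ for any fixed $0<\varepsilon<1$.*

**Proof.** The forest has $O(ns)$ nodes. Processing a node, or optimizing over a region, requires only polynomially many optimizations subject to bounds on variables and on nested sums.

Conversely, a formula in conjunctive normal form with $L$ variables and length $m\ge L$ is evaluated by a program of width 2 with $L$ free stages and $G=O(m)$ stages in all. Lemma 3.2 gives, in polynomial time, an inequality with $O(m2^L)$ strong covers. Maximize

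$$5a(x)+\sum_\sigma(1-x_{G,\sigma}),$$

where the sum runs over the at most four symbols of the last stage that signify acceptance. The maximum is $5a_0+1$ exactly when the formula is satisfiable. The faster algorithm would thus decide satisfiability in time $2^{(1-\varepsilon)L}m^{O(1)}$, contrary to the hypothesis. ∎

## 7. Conclusions

Earlier lower bounds for formulations of (1) are expressed in the number of variables. Superpolynomial bounds were found by Pokutta and Van Vyve [11] and by Avis and Tiwary [1]. The work of Göös, Jain and Watson [6] leads to $2^{\Omega(n/\log n)}$, and Pelleriti and Pokutta [10] have recently proved $2^{\Omega(n)}$. Since $s\le2^n$, the last result gives a bound $s^\gamma$ for some constant $\gamma>0$, but it does not identify the exponent.

For general polytopes with $M$ vertices, Kwan, Sauermann and Zhao [7] obtained extension complexity $M^{1-o(1)}$ in dimension $M^{o(1)}$. Theorem 1.3(a) requires a bound proportional to $M$, and requires it on a face of an inequality with only $O(M\log M/\log n)$ minimal covers.

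On the positive side, Peled and Simeone [9] solved regular 0–1 problems in time polynomial in $n$ and the number of minimal covers. That number is exponential for the inequality of Theorem 2.1, whereas Theorem 6.1 gives a formulation of polynomial size. Wolsey's suggestion is therefore correct for formulations with auxiliary variables, and Theorem 1.3 gives the exact order of the guarantee over its range.

Some upper limit on $s$ is needed in Theorem 1.3(a). Fixing the first $i$ variables leaves at most $\min(2^i,2^{n-i}+1)$ different solution sets, so the dynamic programming network gives $\Phi(n,s)=O(2^{n/2})$ for all $s$. The exponent $1/10$ has not been optimized, and we do not know whether the order $s\log n/\log s$ persists up to $s=2^{\gamma n}$ for some $\gamma>0$.
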